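\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ME}{\mathsf{E}}
\newcommand{\PR}{\mathsf{P}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\im}{\mathrm{i}}
\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dom}{dom}
\newenvironment{pf}[1][Proof]{\begin{proof}[\textit{\textbf{#1}}]}{\end{proof}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{exam}{Example}
\newtheorem{remark}{Remark}

\title[Autocovariance estimation without separated change points]
{Autocovariance estimation under translation invariant conditions on the
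change points: a dichotomy for $m$-dependent Gaussian errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study autocovariance estimation for stationary Gaussian errors of bounded
variance when the signal is a continuous trend plus a step function whose
change points need not be separated. For $m$-dependent errors and jumps of
arbitrary size we classify all translation invariant conditions on the change
point locations. Say that a configuration \emph{hides} the lag $h$ if any two
positions at distance $h$ include a change point. If some permitted
configuration hides two of the lags $0,\dots,m+1$, no estimator is uniformly
consistent. Otherwise a polynomial rate is attainable for H\"older trends.
For bounded jumps we show that a third behavior occurs: consistency without
any polynomial rate.

Suppose that at most $r$ of any $W$ consecutive positions are change points.
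For jumps of arbitrary size, the critical value of $r/W$ is $1$, $2/3$ or
$1/2$ according as $m=0$, $m=1$ or $m\ge2$. It remains $1/2$ when
$m$-dependence is replaced by polynomial decay of the autocovariance. For
$m$-dependent errors, $W$ large in terms of $m$ and $r$, and a sufficiently
regular trend, we also find the minimax rate under at most $K$ jumps of size at
most $M$, up to a factor $n^{o(1)}$. For $r\ge3$ it is
$n^{-1/2}+\min\{K(M\wedge1)^2/n,\,(Kn^{-3/2})^{1/r}\}$, and it is attained
without knowledge of $K$ or $M$.
\end{abstract}

\maketitle

\section{Introduction}

Consider the semiparametric change point model
\begin{equation}\label{model}
 y_i=f(i/n)+g(i/n)+\varepsilon_i,\qquad i=1,\dots,n,
\end{equation}
where $f$ is continuous, $g$ is a step function, and $(\varepsilon_i)$ is a
zero mean stationary Gaussian process with autocovariance function (ACF)
$\gamma=(\gamma_h)$. Tests and confidence statements about the signal have to
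be calibrated with $\gamma$, so one would like to estimate it before fitting
$f$ and $g$. Difference-based estimators serve this purpose.

Their theory for $m$-dependent errors keeps the change points apart.
Tecuapetla-G\'omez and Munk (2017) obtain $\sqrt n$ consistency for
$o(\sqrt n)$ bounded jumps that are more than $4(m+1)$ observations apart.
Levine and Tecuapetla-G\'omez (2019) treat model \eqref{model} with segments
longer than $\ell(m+1)$, where $\ell$ is the order of the difference scheme.
They give sufficient conditions for $\sqrt n$ consistency in terms of the
number of jumps, the largest jump and the modulus of continuity of $f$. They
also ask whether their separation condition can be weakened while the bias
remains tractable. Extending an idea of M\"uller and Stadtm\"uller (1999), Hao
et al.\ (2023) for $m=0$ and Liu et al.\ (2025) for general $m$ remove the bias
caused by $g$ when every segment has length at least $m+2$. Chan (2022) and
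Gallagher et al.\ (2022) allow other forms of dependence, under conditions that
make the jumps asymptotically negligible.

Separation fails in one of the applications that motivated this model. In ion
channel recordings $m$ is the length of a lowpass filter, and flickering events
are shorter than the filter, cf.\ Pein et al.\ (2018). Once such events are
allowed, no quadratic estimator can remove the bias (Remark~\ref{rm.quad}). We
therefore pose the question of Levine and Tecuapetla-G\'omez for all
estimators: which conditions on the change points allow $\gamma$ to be
estimated, and how fast?

Our main result, Theorem~\ref{th.dich}, answers the first part for
$m$-dependent errors, jumps of arbitrary size and every translation invariant
condition. Either uniform consistency is impossible or, for H\"older $f$, a
polynomial rate is attainable. A simple combinatorial property decides between
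the two. For instance, it is enough that \emph{one} segment of length $m+2$
occurs, at an unknown place, in each window of some fixed length. The signal
may be arbitrary elsewhere. By comparison, when one only knows that a fixed
fraction of the coordinates of a Gaussian mean vector vanish, the noise
variance cannot be estimated faster than $1/\log n$, cf.\ Comminges et al.\
(2021).

Three further results complete this one. Theorem~\ref{th.general} dispenses
with $m$-dependence when the ACF decays polynomially and fewer than half of the
positions in each window are change points. Theorem~\ref{th.bounded} shows that
the dichotomy fails for bounded jumps. Theorem~\ref{th.rate} treats
$m$-dependent errors and at most $r$ change points in each long window, and
gives the minimax exponent as a function of the number and size of the jumps.

Several ingredients have earlier sources. Estimating a Gaussian variance from
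the empirical characteristic function is standard, cf.\ Comminges et al.\
(2021). Using the positivity of denoised moments goes back to Lindsay (1989);
see also Wu and Yang (2020). Lower bounds by moment matching were used for
variance estimation by Wang et al.\ (2008). Lemma~\ref{lem.real} adapts the
positivity argument for hard-core processes, cf.\ Shearer (1985) and Scott and
Sokal (2005). Lemma~\ref{lem.label} is a finite, signed relative of the
finitely dependent colorings of Holroyd and Liggett (2016). Summing a
divergence over the components of a sparse random graph, as in
Lemma~\ref{lem.test}, is also done by Aronow and Lopatto (2026). The main new
tool is Lemma~\ref{lem.key}. It shows that a \emph{fixed} finite set of
frequencies detects Gaussian smoothing across a union of hyperplanes, even when
the change in covariance is indefinite.

Section~\ref{sec.main} states the results and Section~\ref{sec.est} defines the
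estimators. The theorems are proved in Appendix~\ref{app.A} and the lemmas in
Appendix~\ref{app.B}.

\section{Main results}\label{sec.main}

We first fix notation. Let $d_i=y_{i+1}-y_i$ and
\[
 c_h=\mathsf{COV}(d_i,d_{i+h})=2\gamma_h-\gamma_{h-1}-\gamma_{h+1}.
\]
An index $i<n$ is a \emph{change point} if $g((i+1)/n)\ne g(i/n)$. We write
$\omega_n$ for the modulus of continuity of $f$ at $1/n$, and
$\|\gamma\|=\sup_h|\gamma_h|$. Let $\Gamma_m$ be the set of ACFs with
$\gamma_0\le1$ and $\gamma_h=0$ for $h>m$. Any other known bound on $\gamma_0$
reduces to this one by scaling. On $\Gamma_m$,
\begin{equation}\label{eq.c}
 c_0+2\sum_{h=1}^{m+1}c_h=0,\qquad
 \gamma_h=-\sum_{j=h+1}^{m+1}(j-h)\,c_j ,
\end{equation}
and $(\gamma_0,\dots,\gamma_m)\mapsto(c_1,\dots,c_{m+1})$ is a linear bijection
of $\R^{m+1}$.

A \emph{condition} is a nonempty translation invariant family $\mc S$ of
subsets of $\Z$. The function $g$ \emph{obeys} $\mc S$ if its change points are
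contained in a member of $\mc S$. We always take $\mc S$ to be closed: a set
that agrees on each finite interval with some member of $\mc S$ belongs to
$\mc S$. Passing to the closure does not change which $g$ obey $\mc S$. The
basic example is $\mc S_{r,W}$, the family of sets that have at most $r$
elements among any $W$ consecutive integers. For change points on the sampling
grid, the condition of Levine and Tecuapetla-G\'omez with $\ell=1$ corresponds
to $\mc S_{1,m+2}$.

A set $\mc T\subset\Z$ \emph{hides} the lag $h\ge0$ if, for every $x\in\Z$, at
least one of $x$ and $x+h$ lies in $\mc T$. Only $\mc T=\Z$ hides the lag $0$.

\begin{theorem}\label{th.dich}
Consider model \eqref{model} with Gaussian errors and $\gamma\in\Gamma_m$. Let
$\mc S$ be any condition, and put no further restriction on the number or size
of the jumps.
\begin{enumerate}
\item[(a)] Suppose that no member of $\mc S$ hides two of the lags
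$0,1,\dots,m+1$. Then there are constants $k,C$, depending only on $\mc S$ and
$m$, and an estimator $\wh\gamma$ such that
\[
 \ME\|\wh\gamma-\gamma\|\le C\,(n^{-1/2}+\omega_n)^{1/k}
\]
for all $n$, all $\gamma\in\Gamma_m$, all $f$ and all $g$ obeying $\mc S$.
\item[(b)] Otherwise there is $c>0$ such that, for every $n$ and every
estimator, $\sup\ME|\wh\gamma_0-\gamma_0|\ge c$. The supremum is over
$\gamma\in\Gamma_m$ and $g$ obeying $\mc S$, with $f=0$.
\end{enumerate}
\end{theorem}

\begin{exam}
A constant segment of length $m+2$ contains $m+1$ consecutive indices that are
not change points. If every window of some fixed length contains such a
segment, only the lag $m+1$ can be hidden, and part (a) applies.
\end{exam}

\begin{corollary}\label{cor}
The condition $\mc S_{r,W}$ falls under part \textup{(a)} if and only if
$r/W<1$ when $m=0$, $r/W<2/3$ when $m=1$, and $r/W<1/2$ when $m\ge2$.
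\end{corollary}

\begin{pf}
The complement of a member of $\mc S_{r,W}$ has lower density at least $1-r/W$.
This density is $0$ if the lag $0$ is hidden, at most $1/3$ if the lags $1$ and
$2$ are hidden, and at most $1/2$ if any lag is hidden. Conversely, the sets
$\Z$, $\Z\setminus3\Z$ and $\Z\setminus2\Z$ hide the lags $\{0,1\}$, $\{1,2\}$
and $\{1,3\}$. They belong to $\mc S_{r,W}$ when $r/W$ is at least $1$, $2/3$
and $1/2$, respectively.
\end{pf}

The threshold $1/2$ does not depend on $m$, and in fact $m$-dependence can be
dropped. For $0<\beta<1$ let $\Gamma^\beta$ be the set of ACFs with
$|\gamma_h|\le(1+h)^{-\beta}$. Up to scaling, these classes cover stationary
ARMA errors and the usual long memory models.

\begin{theorem}\label{th.general}
Consider model \eqref{model} with Gaussian errors, $\gamma\in\Gamma^\beta$ and
$\omega_n\le n^{-\beta}$. Let $g$ obey $\mc S_{r,W}$, with jumps of arbitrary
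size. If $r/W<1/2$, there are constants $\kappa,C>0$, depending only on
$W$ and $\beta$, and an estimator with
$\ME\|\wh\gamma-\gamma\|\le Cn^{-\kappa}$ over the whole model. If
$r/W\ge1/2$, no estimator of $\gamma_0$ is uniformly consistent.
\end{theorem}

Consistency under a local condition does not by itself imply a polynomial rate.

\begin{theorem}\label{th.bounded}
Consider model \eqref{model} with Gaussian errors, $m\ge1$, $\gamma\in\Gamma_m$
and $f=0$. Suppose that all jumps have size at most $1$ and that $g$ obeys
$\mc S_{8,9}$, so that there are no nine consecutive change points. Then a
uniformly consistent estimator of $\gamma$ exists, but
\[
 n^{\kappa}\,\inf_{\wh\gamma_0}\,\sup_{\gamma,g}\,
 \ME|\wh\gamma_0-\gamma_0|\to\infty\qquad\text{for every }\kappa>0 .
\]
\end{theorem}

We now turn to exact exponents. For $1\le K\le n$ and $0<M\le\infty$, let
$\mc G_{r,W}(K,M)$ be the set of step functions that obey $\mc S_{r,W}$ and
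have at most $K$ jumps, each of size at most $M$. Put $b=K/n$ and
\[
 \psi_n(K,M)=n^{-1/2}+\min\bigl\{\,b\,(M\wedge1)^2,\ (b_r\,n^{-1/2})^{1/r}\bigr\},
 \qquad
 b_r=\begin{cases}1,&r\le2,\\ b,&r\ge3.\end{cases}
\]

\begin{theorem}\label{th.rate}
Consider model \eqref{model} with Gaussian errors, $\gamma\in\Gamma_m$ and
$g\in\mc G_{r,W}(K,M)$, where $m\ge0$ and $r,W\ge1$ are fixed. The constants
$C,c,n_0$ below do not depend on $K$ or $M$.
\begin{enumerate}
\item[(a)] There is $W_0=W_0(m,r)$ with the following property. If $W\ge W_0$
and $0<\alpha<1$, an estimator that depends only on $m,r,\alpha$ satisfies
\[
 \PR\bigl(\|\wh\gamma-\gamma\|>C\,\psi_n(K,M)\bigr)\le\alpha
\]
for $n\ge n_0$, all $\gamma$ and $g$, and all $f$ with
$\omega_n^2+\omega_n\,b\,(M\wedge1)\le n^{-1/2}$.
\item[(b)] For every $W$, every $\mu>0$ and every $0\le h\le m$ there is $c>0$
such that, for $n\ge n_0$ and $f=0$,
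\[
 \inf_{\wh\gamma_h}\,\sup_{\gamma,g}\,
 \PR\bigl(|\wh\gamma_h-\gamma_h|\ge c\,\psi_n(K,M\wedge n^{-\mu})\bigr)\ge\tfrac14 .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Since $\mu$ is arbitrary, the two bounds always agree up to a factor
$n^{o(1)}$. They agree up to constants when $M$ decays polynomially, as assumed
in Theorem~2 of Levine and Tecuapetla-G\'omez (2019). For $M\ge1$, $r\ge3$ and
$K=n^\theta$ the rate has three regimes:
\[
 n^{-1/2}\ \ \bigl(\theta\le\tfrac12\bigr),\qquad
 n^{-(1-\theta)}\ \ \bigl(\tfrac12<\theta\le1-\tfrac1{2r-2}\bigr),\qquad
 n^{-(3-2\theta)/(2r)}\ \ \bigl(\theta>1-\tfrac1{2r-2}\bigr).
\]
The first and third are exact up to constants. In the second we do not
determine the factor $n^{o(1)}$.
\end{remark}

\begin{remark}\label{rm.quad}
For $r,K\ge2$, every quadratic form in the data has worst-case bias at least
$c\,b(M\wedge1)^2$ as an estimator of $\gamma_0$. To see this, let
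$q=\max\{W,\lceil4/b\rceil\}$. Put spikes of height $\pm(M\wedge1)$, with
independent fair signs, on a uniformly chosen residue class modulo $q$. The
second moments of the data then equal those for $g=0$ with $\gamma_0$ increased
by $(M\wedge1)^2/q$. For example, with $r=3$, $W\ge W_0$, $M=1$ and
$K=n^{9/10}$, quadratic estimators cannot beat $n^{-1/10}$, whereas the minimax
rate is $n^{-1/5}$.
\end{remark}

\begin{remark}
The exponents in Theorems~\ref{th.dich} and~\ref{th.general} come from a
compactness argument, and we do not determine their best values. By
Theorem~\ref{th.rate}(b), no single exponent serves all conditions. All our
upper bounds use Gaussianity.
\end{remark}

\section{Nonlinear difference-based estimators}\label{sec.est}

\subsection{On the estimators of Theorems~\ref{th.dich} and~\ref{th.general}}
\label{sec.md}

Let $Y_i$ be a vector of differences in a fixed arrangement, shifted by $i$,
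and let $\Sigma_\gamma$ be its covariance matrix under $\gamma$. Let $V$ be a
set that contains the corresponding vectors of increments of $g$. Write
$\wh\phi$ for the empirical characteristic function of the $Y_i$, and
$\phi_\nu$ for the characteristic function of a law $\nu$. Define
\[
 \dist(\gamma)=\inf_{\nu:\,\nu(V)=1}\ \max_{a\in\mc A}\
 \bigl|\wh\phi(a)-\phi_\nu(a)\,e^{-a^\top\Sigma_\gamma a/2}\bigr| .
\]
Here $\mc A$ consists of the vectors with entries in
$\epsilon\{-A,\dots,A\}$, for a small constant $\epsilon$ and a large integer
$A$. Neither depends on $n$.

For Theorem~\ref{th.dich} we take $Y_i=(d_{i+1},\dots,d_{i+W+m+1})$, with $W$
chosen in the proof. The set $V$ consists of the vectors whose support is
contained in a member of $\mc S$. The estimator minimizes $\dist$ over
$\Gamma_m$ up to $1/n$.

For Theorem~\ref{th.general} we take, for each $0\le h\le H=\lceil n^{\beta/4}\rceil$,
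\[
 Y_i=(d_{i+1},\dots,d_{i+W};\,d_{i+h+1},\dots,d_{i+h+W}),\quad
 V=\{(z;z'):z_x=z'_x=0\text{ for some }x\}.
\]
This $V$ contains the increments of $g$ because $2r<W$. The estimator minimizes
the largest of these $H+1$ distances over $\Gamma^\beta$ up to $1/n$.

\subsection{On the estimator of Theorem~\ref{th.rate}}\label{sec.prod}

Let $N=N(m,r)\ge8r$ be a large integer and $W_0=N(2m+3)$. Each
$i\le n-W_0$ determines $N$ \emph{blocks} $\{x,\dots,x+m+1\}$, where
$x=i+j(2m+3)$ and $0\le j<N$. Differences in distinct blocks are independent,
and together the blocks contain at most $r$ change points.

For a block and a lag $1\le h\le m+1$, let $(u,v)=(\ME d_x,\ME d_{x+h})$ and
\[
 S_h=2-\cos u-\cos v,\qquad R_h=\sin u\,\sin v,\qquad P_h=(1-\cos u)(1-\cos v).
\]
Then $|R_h|\le S_h$, $R_h^2\le4P_h$ and $S_h-P_h=1-\cos u\cos v$. For a
candidate $\gamma$ put $E_\pm=e^{c_0\pm c_h}\cos(d_x\pm d_{x+h})$ and
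\[
 \wh S_h=2-e^{c_0/2}(\cos d_x+\cos d_{x+h}),\quad
 \wh R_h=\frac{E_--E_+}2,\quad
 \wh P_h=\wh S_h-1+\frac{E_-+E_+}2 .
\]
At the true $\gamma$ these are unbiased for $S_h$, $R_h$ and $P_h$.

We also regard $S_h,R_h,P_h$ as formal variables. They have \emph{levels}
$1,1,2$ and \emph{weights} $1,2,2$, and both quantities add under
multiplication. A monomial is \emph{heavy} if its weight exceeds $r$, and
\emph{positive} if it contains no $R_h$. Replacing each $R_h$ in $F$ by $S_h$
gives a positive monomial $F^+$.

Let $F$ have at most $r$ factors. Assign them to distinct blocks, multiply
their values, and average over all assignments and all $i$. Call the result
$\av F$, and let $\av F_\gamma$ be the same average computed from
$\wh S_h,\wh R_h,\wh P_h$. Both extend linearly, with $\av1=\av1_\gamma=1$.
When $f=0$ a heavy monomial has $\av F=0$, since a nonzero product would need
more than $r$ change points.

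For a large constant $\tau=\tau(m,r,\alpha)$, let $\mc C$ be the set of
$\gamma\in\Gamma_m$ such that, for monomials of level at most $r$,
\[
 |\av F_\gamma|\le\tau n^{-1/2}\ \text{ if $F$ is heavy},\qquad
 \av F_\gamma\ge-\tau n^{-1/2}\ \text{ if $F$ is positive}.
\]
Let $a_h^\pm$ be the average of $\cos(d_x\pm d_{x+h})$ over all $i$ and all
blocks. Define the pilot estimate $\tilde c_h=\frac12\log(a_h^-/a_h^+)$, or $0$
if this is undefined. The estimator $\wh\gamma$ minimizes
$\max_{1\le h\le m+1}|c_h-\tilde c_h|$ over $\mc C$. It is $0$ if $\mc C$ is
empty.

\appendix

\section{Proofs of Theorems~\ref{th.dich}--\ref{th.rate}}\label{app.A}

Throughout, $\eta=n^{-1/2}$, and $C$ denotes constants that may change from
line to line. In the upper bounds we may assume that $n$ is large.

\begin{pf}[Proof of Theorem~\ref{th.dich}]
(a) There is $W$ with the following property. For every $\mc T\in\mc S$ and for
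all but at most one $h\in\{0,\dots,m+1\}$, some $x\in\{1,\dots,W\}$ has
$x,x+h\notin\mc T$. Otherwise a fixed pair of lags would be hidden on
arbitrarily long intervals by members of $\mc S$. Centering these intervals and
passing to a limit would give a member of $\mc S$ that hides both lags.

Use the estimator of Section~\ref{sec.md} with this $W$. Take for $\nu$ the
empirical law of the increment vectors of $g$. The summands of $\wh\phi(a)$ are
bounded and finitely dependent, and $f$ changes their means by $O(\omega_n)$.
Hence $\ME\dist(\gamma)\le C(\eta+\omega_n)$ at the true $\gamma$. Put
$\xi=\dist(\gamma)+1/n$ and $\Delta=\Sigma_{\wh\gamma}-\Sigma_\gamma$. By the
triangle inequality there are laws $\nu,\nu'$ on $V$ such that
\begin{equation}\label{eq.close}
 \max_{a\in\mc A}\bigl|\phi_\nu(a)-\phi_{\nu'}(a)\,e^{-a^\top\Delta a/2}\bigr|\le C\xi .
\end{equation}
The same holds with $\nu,\nu'$ exchanged and $\Delta$ replaced by $-\Delta$.

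The entries of $\Delta$ are $p_h=\wh c_h-c_h$. Let
$\rho=\max_h|p_h|/(2m+2)$, and suppose $\rho>0$. By the first identity in
\eqref{eq.c}, at least two lags in $\{0,\dots,m+1\}$ have $|p_h|\ge\rho$. We
choose $2W$ linear forms as follows.

If $|p_0|\ge\rho/2$, we may assume $p_0>0$ by exchanging $\nu$ and $\nu'$. Take
the forms $z_x$, $1\le x\le W$, each twice. Their $\Delta$-variance is $p_0$.

If $|p_0|<\rho/2$, both lags are positive. Take the forms
$z_x+\operatorname{sign}(p_h)z_{x+h}$ for these two lags and $1\le x\le W$.
Their $\Delta$-variance is $2p_0+2|p_h|\ge\rho$.

In both cases every $z\in V$ is annihilated by one of the forms, by the choice
of $W$. All $\Delta$-variances are at least $\rho/2$, and all
$\Delta$-covariances are at most $8(m+1)\rho$ in absolute value. Multiply the
forms by $\epsilon$ and apply Lemma~\ref{lem.key} to their joint laws under
$\nu$ and $\nu'$, with $q=2W$, $B=16(m+1)$ and $\epsilon^2\rho/2$ in place of
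$\rho$. Since $\rho$ is bounded, this is allowed for a small fixed $\epsilon$.
The frequencies involved lie in $\mc A$ for a large fixed $A$. Hence
\eqref{eq.close} gives $\rho^k\le C\xi$ for a fixed integer $k$. By
\eqref{eq.c} we have $\|\wh\gamma-\gamma\|\le C\rho$, and Jensen's inequality
completes the proof.

(b) Let $\mc T\in\mc S$ hide the lags $h<h'\le m+1$, and let $\gamma$ be the
ACF of white noise with variance $1/2$. If $h=0$, then $\mc T=\Z$, and we let
$\gamma'$ be the ACF of white noise with variance $1$. If $h\ge1$, define
$\gamma'$ by adding a small constant $p>0$ to $c_h$ and subtracting it from
$c_{h'}$. Then $\gamma'\in\Gamma_m$, and \eqref{eq.c} gives $c_0'=c_0$ and
$\gamma_0'-\gamma_0=(h'-h)p$.

In either case, if $g$ jumps only in $\mc T$, then $(d_i)_{i\notin\mc T}$ has
the same law under $\gamma$ and $\gamma'$. Give $g(1/n)$ and the jumps at
$i\in\mc T$ independent $N(0,s^2)$ priors. For fixed $n$ and $s\to\infty$,
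removing the noise from $y_1$ and $(d_i)_{i\in\mc T}$ changes the joint law of
$(y_1,d_1,\dots,d_{n-1})$ by $o(1)$ in total variation. So the distance between
the two mixtures tends to zero. Every estimator therefore has maximal risk at
least $|\gamma_0'-\gamma_0|/2$.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{th.general}]
For $r/W\ge1/2$, repeat the preceding argument with $\mc T=\Z\setminus2\Z$,
$h=1$ and $h'=3$. Both ACFs lie in $\Gamma^\beta$ if $p$ is small.

Let $r/W<1/2$. For each $h\le H$, the Gaussian formula for characteristic
functions bounds the covariance of the $i$th and $j$th summands of $\wh\phi(a)$
by
\[
 C\,|\mathsf{COV}(a^\top Y_i,a^\top Y_j)|\le
 C(1+|i-j|)^{-\beta}+C\bigl(1+\bigl||i-j|-h\bigr|\bigr)^{-\beta}.
\]
Let $\xi$ be $1/n$ plus the largest distance at the true $\gamma$. Then
$\ME\xi\le CHn^{-\beta/2}\le Cn^{-\beta/4}$, and \eqref{eq.close} holds for
each $h\le H$.

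Put $p_j=\wh c_j-c_j$, so that $|p_j|\le8$. Let $h$ attain
$\rho=\max_{j\ge0}|p_j|/(1+j)$. If $h>H$, then $\rho\le8/H$. Suppose $h\le H$
and $\rho>0$. Every entry of the corresponding matrix $\Delta$ is some $p_j$
with $j\le h+W$, and so is at most $(1+W)|p_h|$ in absolute value. If
$|p_0|\ge|p_h|/2$, use the forms $z_x$, exchanging $\nu$ and $\nu'$ if
necessary. Otherwise use $z_x+\operatorname{sign}(p_h)z_x'$. As before,
Lemma~\ref{lem.key}, now with $q=W$ and $B=8(1+W)$, gives $|p_h|^k\le C\xi$.
The constants do not depend on $h$. Therefore
$\ME\rho\le Cn^{-\beta/(4k)}$.

Finally, $\gamma_j-\gamma_{j+1}=c_0/2+c_1+\dots+c_j$, and both $\gamma$ and
$\wh\gamma$ lie in $\Gamma^\beta$. Hence
$\|\wh\gamma-\gamma\|\le CJ^3\rho+2J^{-\beta}$ for every integer $J\ge1$. The
choice $J=\lceil n^{\beta/(16k)}\rceil$ gives $\kappa=\beta^2/(16k)$.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{th.bounded}]
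\emph{Consistency.} Fix $1\le h\le m+1$. For large $n$ the empirical law of
$(\ME d_i,\ME d_{i+h})$ lies in the weakly compact set of laws $\nu$ on
$[-1,1]^2$ that give mass at least $1/10$ to the line $\{u=0\}$. The empirical
characteristic function of $(d_i,d_{i+h})$ estimates
\[
 \phi_\nu(a,a')\exp\{-c_0(a^2+a'^2)/2-c_haa'\}
\]
with mean error $O(\eta)$ in $L^2$ of the standard Gaussian measure. This
function is continuous in $(\nu,c_0,c_h)$. By compactness, the minimum distance
estimator is uniformly consistent provided that the function determines
$(c_0,c_h)$.

So suppose that $\phi_{\nu'}=\phi_\nu\exp\{-s(a^2+a'^2)/2-paa'\}$. As
$a\to+\infty$ or $a\to-\infty$, the Ces\`aro means of $\phi_\nu(a,a')$ tend to
$\int_{u=0}e^{\im a'v}\,d\nu$, which is nonzero for small $a'$. Since
$\phi_{\nu'}$ is bounded, $s\ge0$. By symmetry $s=0$, and boundedness then
forces $p=0$.

\emph{Lower bound.} Fix $\mu>0$ and an integer $D\ge2/\mu$, and put
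$t=n^{-\mu}$. Let $e_x$ denote the unit sequences on $\Z$. Let $\Phi$ have, for
each $x\in4\Z\cap[-4,n+4]$, the five columns
\[
 e_{x+2}-e_{x-1},\quad e_{x+3}-e_x,\quad e_x+e_{x+1}+e_{x+2},\quad
 e_{x-1}+e_{x+3},\quad e_{x+3},
\]
restricted to $\{1,\dots,n\}$. Let $J$ be block diagonal with blocks
$J_0=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)
\oplus\operatorname{diag}(1,1,-1)$. Direct multiplication shows that
$(\Phi J\Phi^\top)_{ij}$ equals $1$ if $|i-j|\le1$ and $0$ otherwise. Moreover,
for $x\in4\Z$, the increments of $\Phi X$ at $x$ and $x+1$ are the second and
first coordinates of the block $X_x$.

We choose independent bounded blocks $X_x^\pm\in\R^5$ whose moment series
satisfy
\[
 \ME e^{u^\top X_x^+}=e^{u^\top J_0u/2}\,\ME e^{u^\top X_x^-}
 \qquad\text{up to degree }D .
\]
For each of the last three coordinates, use a Gauss quadrature law for $N(0,1)$
on one side and $0$ on the other. For the first two, use Lemma~\ref{lem.axes}.
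If $x\equiv4$ modulo $8$, give them the law $\nu$ under $X^-$ and $\nu'$ under
$X^+$. If $x\equiv0$ modulo $8$, exchange the two laws and reverse the sign of
the second coordinate.

Under each prior there is now a residue class modulo $8$ on which $x$ and $x+1$
are never both change points. So the signals $t\Phi X^\pm$ obey $\mc S_{8,9}$,
and their jumps are $O(t)$. Apply Lemma~\ref{lem.test} with $\zeta=0$,
$\Sigma=I/2-t^2\Phi\Phi^\top$ and
\[
 V^+=tX^++N(0,t^2I),\qquad V^-=tX^-+N(0,t^2(I+J)).
\]
The resulting error covariances are $I/2$ and $I/2+t^2\Phi J\Phi^\top$. Both
correspond to elements of $\Gamma_1$, and the variances differ by $t^2$. The
total variation distance tends to zero, so the minimax risk is at least
$n^{-2\mu}/4$ for large $n$. Since $\mu$ is arbitrary, the result follows.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{th.rate}(a)]
We use the notation of Section~\ref{sec.prod}. Let $\gamma^*$ be the true ACF
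and $\bar M=M\wedge1$. By unbiasedness, boundedness and finite dependence,
$\ME(\av F_{\gamma^*}-\av F)^2\le C/n$. So with probability at least
$1-\alpha$,
\begin{equation}\label{eq.event}
 |\av F_{\gamma^*}-\av F|\le C\eta
 \quad\text{for all monomials with at most $r$ factors.}
\end{equation}
We work on this event.

\emph{Step 1: $\gamma^*\in\mc C$.} In each product that represents a heavy $F$,
some factor has fewer change points among its two indices than its weight. That
factor is $O(\omega_n^2)$ if its block has no change point, and
$O(\omega_n^2+\omega_n\bar M)$ in any case. Only a fraction $O(b)$ of the
indices $i$ have a change point in their blocks. Hence $|\av F|\le C\eta$.
Positive monomials have $\av F\ge0$. Thus $\gamma^*\in\mc C$ for large $\tau$.

\emph{Step 2: the other points of $\mc C$.} Let $\gamma\in\mc C$ with
$\gamma\ne\gamma^*$. Put $s=c_0^*-c_0$, $p_h=c_h^*-c_h$ and
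$\rho=\max_{h\ge1}|\tanh p_h|$. By \eqref{eq.c}, $s=O(\rho)$ and
$\|\gamma-\gamma^*\|\asymp\rho$. The statistics at $\gamma$ arise from those at
$\gamma^*$ through the substitution (we omit the index $h$)
\begin{align*}
 S&\mapsto e^{-s/2}S+2(1-e^{-s/2}),\\
 R&\mapsto e^{-s}\cosh p\,\bigl(R+(1-S+P)\tanh p\bigr),\\
 P&\mapsto e^{-s}\cosh p\;P+(e^{-s/2}-e^{-s}\cosh p)S+e^{-s}\sinh p\;R\\
  &\qquad+(1-e^{-s/2})^2+e^{-s}(\cosh p-1).
\end{align*}
Divide each line by its leading coefficient, which is bounded above and below,
and call the resulting substitution $T'$. By \eqref{eq.event} and the
definition of $\mc C$, monomials of level at most $r$ satisfy
$|\av{T'F}|\le C\eta$ if they are heavy, and $\av{T'F}\ge-C\eta$ if they are
positive.

Let $T$ be $T'$ with the second line replaced by $R\mapsto R+\tanh p$, and put
\[
 U=\max\{\av G/\rho^{\lev G}:\ G\text{ positive},\ \lev G<r\}.
\]
The difference $T'F-TF$ is a sum of terms of the following form: a coefficient
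$O(\rho^{\lev F-\lev G})$, a monomial $G$ of level below $\lev F$, and one or
more factors $S_h-P_h$. Such a factor lies in $[0,2]$, and it is at most
$\omega_n^2$ on a block without change points. Given the blocks of the other
factors, its block is uniform over at least $N/2$ blocks, of which at most $r$
contain a change point. Therefore
\[
 |\av{T'F}-\av{TF}|\le C_1(N^{-1}+\omega_n^2)\,U\rho^{\lev F},
\]
where $C_1$ depends only on $m$ and $r$.

Divide each variable by $\rho$ raised to its level, and apply
Lemma~\ref{lem.herm} to $u(F)=\av F/\rho^{\lev F}$. This gives
\[
 U\le C_2\bigl\{C\eta\rho^{-r}+C_1(N^{-1}+\omega_n^2)U\bigr\},
\]
where $C_2$ also depends only on $m$ and $r$. Fix $N\ge4C_1C_2$. For large $n$
we obtain $U\le C\eta\rho^{-r}$. Taking $G=1$ and $G=P_h$ yields
\begin{equation}\label{eq.two}
 \rho^r\le C\eta,\qquad\text{and}\qquad
 \av{P_h}\le C\eta\,\rho^{2-r}\ \text{ for all $h$ if }r\ge3 .
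\end{equation}

\emph{Step 3: the projection.} Put $A_h=1-S_h+P_h$. Then
\[
 \tilde c_h-c_h^*=\tfrac12\log
 \frac{\av{A_h+R_h}_{\gamma^*}}{\av{A_h-R_h}_{\gamma^*}},\qquad
 \av{A_h\pm R_h}\ge1-\frac{2r}N-2\omega_n^2\ge\frac12 .
\]
Hence $|\tilde c_h-c_h^*|\le C(|\av{R_h}|+\eta)$. Pairs $(x,x+h)$ with at most
one change point contribute $O(\eta)$ to $\av{R_h}$, as in Step~1. The other
pairs form a fraction $O(b)$. On them $|R_h|\le2\bar M^2+2\omega_n^2$ and
$R_h^2\le4P_h$. By the Cauchy--Schwarz inequality,
\[
 |\av{R_h}|\le C\eta+C\min\bigl\{b\bar M^2,\ (b\av{P_h})^{1/2}\bigr\}.
\]

Now take $\gamma=\wh\gamma$. Since $\gamma^*\in\mc C$, we have
$\rho\le2\max_h|\tilde c_h-c_h^*|$. So either $\rho\le C\eta$, or both
$\rho\le Cb\bar M^2$ and $\rho^2\le Cb\max_h\av{P_h}$. In the second case
\eqref{eq.two} gives $\rho^r\le Cb_r\eta$. Thus $\rho\le C\psi_n(K,M)$.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{th.rate}(b)]
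We compare white noise of variance $1/2$ with the ACF obtained from it by
adding $p\,(h+1-j)_+$ at each lag $j$. This changes $\gamma_h$ by $p$. For
$g=0$ the Kullback--Leibler divergence is $O(np^2)$, which gives the term
$\eta$.

For the other term, put $\ell=2W+h$ and $L=4\ell$, fix an integer
$D\ge2+2/\mu$, and let
\[
 t^2=\epsilon_1\min\bigl\{b(M\wedge n^{-\mu})^2,\ (b_r\eta)^{1/r}\bigr\},
 \qquad p=\epsilon_2t^2 .
\]
Three small constants $\lambda,\epsilon_2,\epsilon_1$ are chosen in this order.
The constants $C$ do not depend on them.

\emph{Step 1: patterns.} Each \emph{node} $x\in\{1,\dots,n+h\}$ carries two
coordinates. A set of coordinates is \emph{sparse} if every set of nodes of
diameter at most $\ell$ carries at most $r$ of them. Nodes at distance at most
$L$ are linked, which splits any set of nodes into \emph{components}.

A \emph{scaling} $\sigma$ of a set of nodes declares each of them small, with
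$t_x=t$, or large, with $t_x=t/\sqrt b\le1$. It is \emph{valid} if the large
nodes are more than $2\ell$ apart. Let $c(\sigma)$ be the least size of a
subset of $\Z$ that contains the large nodes and comes within $2\ell$ of every
node in the given set. This number is additive over components, and it does not
increase when nodes are deleted.

A \emph{pattern} $\pi$ consists of a set of nodes $\dom\pi$, a scaling $\sigma$
of it, and a nonzero vector $v_x\in\{-D,\dots,D\}^2$ at each of these nodes.
Put $X_x(\pi)=t_xv_x$ on $\dom\pi$ and $X_x(\pi)=0$ elsewhere. Call $\pi$
\emph{admissible} if $\sigma$ is valid, $X(\pi)$ has sparse support, and each
component has at most $D$ nodes. Define
\[
 w_0(\pi)=\lambda^{|\dom\pi|}\,b^{c(\sigma)}\ \text{ if $\pi$ is admissible},
 \qquad w_0(\pi)=0\ \text{ otherwise}.
\]
This function is multiplicative over components.

For a multi-index $\alpha$ on the coordinates, let $N(\alpha)$ be its set of
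nodes. Write
\[
 m_w(\alpha)=\sum_{\dom\pi=N(\alpha)}w(\pi)X(\pi)^\alpha,\qquad
 m_0=m_{w_0},\qquad s(\alpha)=\max_\sigma b^{c(\sigma)}t_\sigma^\alpha .
\]
The maximum is over valid scalings of $N(\alpha)$, and $t_\sigma^\alpha$ is the
corresponding product of powers of the $t_x$. From now on $|\alpha|<D$. Then
$0\le m_0(\alpha)\le Cs(\alpha)$. Moreover $m_0(\alpha)=0$ unless
$\supp\alpha$ is sparse and all entries of $\alpha$ are even.

\emph{Step 2: two formal moment series.} Let $A$ be a set of coordinates and
$\bx=(x_1,\dots,x_k)$ a tuple of nodes. Let $a_i$ count the elements of $A$ at
nodes within $\ell$ of $x_i$. Form the graph $G$ on $\{1,\dots,k\}$ in which
distinct $i,j$ are adjacent if $|x_i-x_j|\le\ell$, with list sizes
$q(i)=2\lfloor(r-a_i)_+/2\rfloor$. If $G$ is feasible in the sense of
Lemma~\ref{lem.label}, put
\[
 \nu^+(A,\bx)=\nu_G(\text{all labels odd}),\qquad
 \nu^-(A,\bx)=\nu_G(\text{all labels even}).
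\]
Otherwise put $\nu^\pm(A,\bx)=0$. For $k<D$ there are finitely many such
graphs, so these numbers are bounded. With $Q_x=(u_{x,1}-u_{x,2})^2/2$, define
\[
 Z^\pm(u)=\sum_{\alpha'}m_0(\alpha')\frac{u^{\alpha'}}{\alpha'!}
 \sum_{k\ge0}\frac{(\pm p)^k}{k!}\sum_{\bx}\nu^\pm(\supp\alpha',\bx)\,
 Q_{x_1}\cdots Q_{x_k}.
\]
Write $m^\pm(\alpha)/\alpha!$ for the coefficient of $u^\alpha$. It is a sum of
boundedly many terms $(\alpha',\bx)$, each of size $O(m_0(\alpha')p^k)$. We
need four facts.

(i) \emph{$m^\pm$ is multiplicative over the components of $N(\alpha)$.} Indeed
$m_0$ is multiplicative, $G$ splits into corresponding parts whose lists are
determined separately, and $\nu_G$ is a product over these parts.

(ii) \emph{$m^\pm(\alpha)=0$ if $\supp\alpha$ is not sparse.} Take a set of
nodes of diameter at most $\ell$ that carries more than $r$ elements of
$\supp\alpha$. For a given term, suppose it carries $a$ elements of
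$\supp\alpha'$ and $k'$ entries of $\bx$. Then $a+2k'>r$. If $a>r$, then
$m_0(\alpha')=0$. Otherwise the $k'$ vertices form a clique, and the union of
their lists has at most $\lfloor(r-a)/2\rfloor<k'$ labels of each parity. Hence
$\nu^\pm=0$.

(iii) \emph{$|m^\pm(\alpha)-m_0(\alpha)|\le C\epsilon_2s(\alpha)$.} Consider a
term with $k\ge1$. Start from a scaling that attains $s(\alpha')$, and add the
nodes of $N(\alpha)\setminus N(\alpha')$ one at a time. If the new node is
within $2\ell$ of a large node, make it small, which leaves $c(\sigma)$
unchanged. Otherwise make it large. This raises $c(\sigma)$ by at most $1$, and
it gains a factor of at least $1/b$ because the node has degree at least $2$ in
$\alpha$. Thus $s(\alpha)\ge s(\alpha')t^{2k}$, which proves the claim.

(iv) \emph{The coefficients of $Z^+-Z^-\exp(p\sum_xQ_x)$ of degree below $D$
are $O(t^{2r}/b_r)$.} For feasible $G$, inclusion--exclusion and the marginal
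property of $\nu_G$ give
\[
 \nu^+(A,\bx)=\sum_{I\subset\{1,\dots,k\}}(-1)^{|I|}\nu^-(A,\bx_I).
\]
So only terms with infeasible $G$ survive, and each is $O(m_0(\alpha')p^k)$. In
such a term $k>q(i)$ for some $i$. With $a=a_i$ this gives
$k\ge\max\{r-a,1\}$. We may assume that the entries of $\alpha'$ are even. At
most one node within $\ell$ of $x_i$ is large, and $c(\sigma)\ge1$ when
$a\ge1$. Hence
\[
 s(\alpha')\le t^{2a}\ \text{ if }a\le1,\qquad
 s(\alpha')\le t^{2a}/b\ \text{ if }a\ge2 .
\]
The term is therefore $O(t^{2r})$ if $a\le1$, and $O(t^{2r}/b)$ in general. If
$r\le2$ and $a\ge2$, then $a+k\ge r+1$, and the term is
$O(t^{2r+2}/b)=O(t^{2r})$.

\emph{Step 3: priors with these moments.} For $0\le j\le2D$, choose $\chi_j$ on
$\{-D,\dots,D\}$ such that, for $0\le j'\le2D$, the sum
$\sum_v\chi_j(v)v^{j'}$ is $1$ if $j'=j$ and $0$ otherwise. In particular
$\chi_0$ is the indicator of $\{0\}$.

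Consider each $\alpha\ne0$ with sparse support and connected $N(\alpha)$, and
pick a scaling $\sigma$ that attains $s(\alpha)$. At the patterns with domain
$N(\alpha)$ and scaling $\sigma$, add to $w_0$ the quantity
\[
 \bigl(m^\pm(\alpha)-m_0(\alpha)\bigr)\,t_\sigma^{-\alpha}\prod_i\chi_{\alpha_i}(v_i).
\]
The product is over all coordinates of the nodes in $N(\alpha)$. Among the
moments of degree below $D$ with this node set, the addition corrects the one
of order $\alpha$ and changes no other. It affects only admissible patterns. By
(iii), the total change at a pattern is at most $C\epsilon_2b^{c(\sigma)}$,
which is at most $w_0/2$ for small $\epsilon_2$.

Extend the result multiplicatively from connected patterns, and call it
$w^\pm$. By (i) and (ii), $m_{w^\pm}=m^\pm$ in degrees below $D$.
Lemma~\ref{lem.real} provides admissible random patterns $\Pi^\pm$ such that
the vectors $X^\pm=X(\Pi^\pm)$ are finitely dependent and have these moments.

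\emph{Step 4: the signals.} Let $\Phi$ map the two coordinates of the node $x$
to the indicators of $[x-h,x+W]$ and $[x+1,x+W]$, restricted to
$\{1,\dots,n\}$. Each indicator jumps at most once among any $W$ consecutive
indices. Those that jump there belong to a set of nodes of diameter at most
$\ell$. So $\Phi X^\pm$ obeys $\mc S_{r,W}$, and its jumps have size at most
$rDt/\sqrt b\le M$ for small $\epsilon_1$. The expected number of jumps is at
most $Cn\lambda b=C\lambda K$. For small $\lambda$, Markov's inequality shows
that $\Phi X^\pm\in\mc G_{r,W}(K,M)$ with probability at least $7/8$.

Let $V^+=X^+$ and $V_x^-=X_x^-+\sqrt p\,\xi_x(1,-1)$, with independent standard
normal $\xi_x$. The image of this Gaussian part under $\Phi$ has ACF
$p(h+1-j)_+$. By (iv), the moments of $V^+$ and $V^-$ of degree below $D$
differ by at most $Ct^{2r}/b_r\le C\epsilon_1\eta$. By Lemma~\ref{lem.test}
with $\Sigma=I/2$, the two laws of the data are within $1/4$ in total variation
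for small $\epsilon_1$ and large $n$. Consequently every estimator of
$\gamma_h$ errs by at least $p/2$ with probability at least
$\frac12(1-\frac14-\frac18-\frac18)=\frac14$ at some point of the model.
\end{pf}

\section{Lemmas used in Appendix~\ref{app.A}}\label{app.B}

\begin{lemma}\label{lem.key}
For $q,B\ge1$ there are an integer $N$ and constants $\rho_0,C>0$ with the
following property. Let $\nu,\nu'$ be laws on $\R^q$, with $\nu$ concentrated
on $\{z:z_1\cdots z_q=0\}$. Let $0<\rho\le\rho_0$, and let $\Delta$ be a
symmetric matrix with $\Delta_{jj}\ge\rho$ and $|\Delta_{jl}|\le B\rho$ for all
$j,l$. Then
\[
 \rho^{Nq}\le C\max_{a\in\{-N,\dots,N\}^q}
 \bigl|\phi_\nu(a)-\phi_{\nu'}(a)\,e^{-a^\top\Delta a/2}\bigr| .
\]
\end{lemma}

\begin{pf}
We construct a trigonometric polynomial that is negative on the coordinate
hyperplanes and becomes nonnegative after smoothing by $\Delta$. Let
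$\lambda=4q$ and $N=\lambda R$, where $R$ is a large integer. Define the even
real polynomials $w(s)=(R^2+s^2)^N$ and
\begin{equation}\label{eq.p}
 p(s)=\frac{(R+\im s)^N-(R-\im s)^N}{2\im\lambda s}
     =\frac R2\int_{-1}^1(R+\im\theta s)^{N-1}\,d\theta .
\end{equation}
With $s_j=s(z_j)=2\rho^{-1/2}\sin(z_j/2)$, put
\[
 F(z)=\prod_{j}w(s_j)-2\sum_{j}p(s_j)^2\prod_{l\ne j}w(s_l).
\]
Since $s_j^2=2(1-\cos z_j)/\rho$, this is a trigonometric polynomial of degree
at most $N$ in each variable. For fixed $R$ its coefficients are
$O(\rho^{-Nq})$. Since $p(0)^2=w(0)$ and $w\ge1$, we have $F\le-1$ whenever
some $z_j=0$.

Let $TF$ be obtained by multiplying the coefficient of $e^{\im a^\top z}$ by
$e^{-a^\top\Delta a/2}$. We claim that, for a suitable $R=R(q,B)$,
\begin{equation}\label{eq.claim}
 TF\ge0\ \text{ on }\R^q\quad\text{whenever }\rho\le R^{-2}.
\end{equation}
This gives $\int TF\,d\nu'-\int F\,d\nu\ge1$. Expanding both integrals in
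Fourier coefficients proves the lemma.

Split $\Delta/\rho=\Delta_+-\Delta_-$ into its positive and negative parts. Let
$G=\Delta_+^{1/2}G_1+\im\Delta_-^{1/2}G_2$, with independent standard normal
vectors $G_1,G_2$. Then $TF(z)=\ME F(z+\sqrt\rho\,G)$.

Suppose that \eqref{eq.claim} fails for every $R$, at some $\rho$, $\Delta$ and
$z\in[-\pi,\pi]^q$ depending on $R$. Along a subsequence of $R\to\infty$,
\[
 \Delta/\rho\to\Delta^\circ,\qquad s_j\to x_j\in[-\infty,\infty],\qquad
 \frac{2Ns_j\cos(z_j/2)}{R^2+s_j^2}\to\xi_j\in[-\lambda,\lambda].
\]
For complex $g$ let $\sigma=s(z_j+\sqrt\rho\,g)-s_j$. The Taylor series of the
sine gives $\sigma=g\cos(z_j/2)+o(1)$ and, as $2/\sqrt\rho\ge R$,
\[
 |\sigma|\le2\rho^{-1/2}\bigl(e^{\sqrt\rho|g|/2}-1\bigr)\le R\bigl(e^{|g|/R}-1\bigr).
\]
Hence $|R+\im\theta(s_j+\sigma)|\le|R+\im s_j|\,e^{|g|/R}$ for
$|\theta|\le1$. By the integral in \eqref{eq.p},
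\begin{equation}\label{eq.dom}
 \max\bigl\{|w(s_j+\sigma)|,\ |p(s_j+\sigma)|^2\bigr\}\le w(s_j)\,e^{2\lambda|g|}.
\end{equation}

The following limits hold locally uniformly in $g$. First,
\[
 \frac{w(s_j+\sigma)}{w(s_j)}
 =\Bigl(1+\frac{2s_j\sigma+\sigma^2}{R^2+s_j^2}\Bigr)^N\to e^{\xi_jg}.
\]
If $x_j$ is infinite, the first form of $p$ in \eqref{eq.p} shows that
$p(s_j+\sigma)^2/w(s_j)\to0$. If $x_j$ is finite, then $z_j\to0$, $\xi_j=0$ and
\[
 \frac{p(s_j+\sigma)^2}{w(s_j)}\to\kappa(x_j+g),\qquad
 \kappa(x)=\Bigl(\frac{\sin\lambda x}{\lambda x}\Bigr)^2 .
\]
By \eqref{eq.dom} and dominated convergence, with $G$ now built from
$\Delta^\circ$,
\begin{equation}\label{eq.lim}
 \frac{TF(z)}{\prod_jw(s_j)}\to
 \ME\Bigl[e^{\xi^\top G}\Bigl(1-2\sum_{j:\,|x_j|<\infty}\kappa(x_j+G_j)\Bigr)\Bigr].
\end{equation}

The function $\kappa$ is a mixture of exponentials $e^{\im\theta x}$ with
$|\theta|\le2\lambda$. Evaluating the expectation on each exponential gives
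\[
 \ME\bigl[e^{\xi^\top G}\kappa(x_j+G_j)\bigr]
 =e^{\xi^\top\Delta^\circ\xi/2}\;
 \ME\,\kappa\bigl(x_j+(\Delta^\circ\xi)_j+G_0\bigr),
 \qquad G_0\sim N(0,\Delta^\circ_{jj}).
\]
The off-diagonal entries now appear only in a positive factor and a real shift.
Since $\Delta^\circ_{jj}\ge1$ and $\int\kappa=\pi/\lambda$, the last
expectation is at most $\sqrt{\pi/2}/\lambda<1/(3q)$. So the limit in
\eqref{eq.lim} is at least $\frac13e^{\xi^\top\Delta^\circ\xi/2}$. This
contradicts $TF(z)<0$.
\end{pf}

\begin{lemma}\label{lem.axes}
For every $D$ there are finitely supported laws $\nu$ on $\{(u,v):uv=0\}$ and
$\nu'$ on $\R^2$ such that
$\int F\,d\nu'=\int e^{\partial_u\partial_v}F\,d\nu$ for all polynomials $F$ of
degree at most $D$.
\end{lemma}

\begin{pf}
Let $E$ be standard exponential, let $\Lambda$ be independent of $E$ and
uniform on $[1,2]$, and let $s\ge1$. Let $\nu_s$ and $\tilde\nu_s$ be the laws
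of $(s\Lambda E,0)$ and $(s\Lambda E,1/(s\Lambda))$, each symmetrized under
exchange of the coordinates. Put
$\mc L(F)=\int e^{\partial_u\partial_v}F\,d\nu_s$.

Before symmetrization, the value of $\mc L$ at $u^iv^j$ is
$i!\,\ME(s\Lambda)^{i-j}$ for $i\ge j$ and $0$ for $i<j$. The corresponding
moment of $\tilde\nu_s$ is $i!\,\ME(s\Lambda)^{i-j}$ for all $i,j$. For
$F=\sum F_{ij}u^iv^j$ let $\|F\|_s=\max|F_{ij}|s^{|i-j|}$. It follows that
\[
 \Bigl|\mc L(F)-\int F\,d\tilde\nu_s\Bigr|\le Cs^{-2}\|F\|_s .
\]
The random variables $E^i\Lambda^{i-j}$ are linearly independent. Equivalence
of norms on their span gives $\int|F|\,d\tilde\nu_s\ge c\|F\|_s$, with $c$
independent of $s$. So for large $s$ we have $\mc L(F)>0$ for every nonzero
$F\ge0$ of degree at most $D$.

By the separation theorem, $\mc L$ lies in the convex cone generated by point
evaluations. Since $\mc L(1)=1$, this defines $\nu'$. Gauss quadrature on each
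axis replaces $\nu_s$ by a finitely supported law $\nu$.
\end{pf}

\begin{lemma}\label{lem.test}
Fix $B,L,D$ and $\mu>0$ with $\mu D\ge2$. Let $\Phi$ be an $n\times N$ matrix
with $N\le Bn$ and operator norm at most $B$, and let $\Sigma\succeq I/4$. Let
$V^\pm=X^\pm+G^\pm$, where $X^\pm$ and $G^\pm$ are independent $L$-dependent
vectors in $\R^N$. Suppose that $|X_i^\pm|\le Bn^{-\mu}$, and that $G^\pm$ is
centered Gaussian with standard deviations at most $Bn^{-\mu}$. If the mixed
moments of $V^+$ and $V^-$ of degree below $D$ differ by at most $\zeta$, then
\[
 \mathrm{TV}\bigl(\Phi V^++N(0,\Sigma),\ \Phi V^-+N(0,\Sigma)\bigr)
 \le C\sqrt n\,\zeta+o(1).
\]
The constant and the remainder depend only on $B,L,D,\mu$.
\end{lemma}

\begin{pf}
Since $\Sigma\succeq\Phi\Phi^\top/(4B^2)$, it suffices to compare the laws of
$2BV^\pm+N(0,I)$. Clip each $G_i^\pm$ at $\pm n^{-\mu}\log n$. This costs
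$o(1)$ in total variation and $o(1/n)$ in each moment. We are left with
$L$-dependent vectors $U^\pm$, bounded by $a=n^{-\mu/2}$, whose moments of
degree below $D$ differ by at most $C\zeta'$. Here $\zeta'=\zeta+1/n\ge a^D$.

Let $\varphi$ be the standard normal density and $q=1/(16L)$. Choose $y_0$ so
that the restriction $\psi$ of $(1-q/2)\varphi$ to $[-y_0,y_0]$ has mass $1-q$.
For small $|x|$ we can write $\varphi(\cdot-x)=\psi+qk_x$, where $k_x$ is a
probability density. Thus the observations can be generated in two stages.
First mark each coordinate independently with probability $q$. Then draw a
marked coordinate $i$ from $k_{U_i^\pm}$, and an unmarked one from
$\psi/(1-q)$.

Revealing the marks can only increase the Kullback--Leibler divergence. Link
marked coordinates at distance at most $L$. Given the marks, the resulting
components are independent, so the divergence is a sum over components.

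We have $k_x/k_0=1+\theta(y)(e^{xy-x^2/2}-1)$, where $\theta=2/q$ on
$[-y_0,y_0]$ and $\theta=1$ elsewhere. By Cauchy's estimate, the coefficient of
each power of $x$ is at most $(2/q)e^{|y|+1/2}$. Its norm in $L^4(k_0)$ is thus
at most a constant $C_0\ge1$. Also $k_0/k_x$ has norm at most $2$ in $L^2(k_0)$
for small $|x|$.

On a component of size $s$, let $r^\pm$ be the two densities with respect to
$k_0^{\otimes s}$. When $2C_0a\le1$,
\[
 \|r^+-r^-\|_4\le\sum_\alpha\bigl|\ME(U^+)^\alpha-\ME(U^-)^\alpha\bigr|\,C_0^{|\alpha|}
 \le C\zeta'\sum_\alpha2^{-|\alpha|}=C\,2^s\zeta' .
\]
The inequalities of Jensen and Minkowski give $\|1/r^-\|_2\le2^s$. So the
divergence on this component is at most
\[
 \|r^+-r^-\|_4^2\,\|1/r^-\|_2\le C\,8^s\zeta'^2 .
\]
The expected number of components of size $s$ is at most
$NL^{s-1}q^s\le N16^{-s}$. The total divergence is therefore at most
$CN\zeta'^2$, and Pinsker's inequality completes the proof.
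\end{pf}

\begin{lemma}\label{lem.herm}
In the notation of Section~\ref{sec.prod}, let $T$ be the substitution
\[
 S_h\mapsto S_h+s_h,\qquad R_h\mapsto R_h+p_h,\qquad
 P_h\mapsto P_h+s_h'S_h+p_h'R_h+p_h'',
\]
with coefficients bounded by $B$ and $\max_h|p_h|=1$. Let $u$ be a linear
functional on the span of the monomials of level at most $r$, and let
$v=u\circ T$. Suppose that these monomials satisfy
\begin{enumerate}
\item[(1)] $|u(F)|\le u(F^+)$ for all $F$;
\item[(2)] $|u(F)|\le e$ and $|v(F)|\le e$ for heavy $F$;
\item[(3)] $v(F)\ge-e$ for positive $F$.
\end{enumerate}
Then $u(G)\le C(m,r,B)\,e$ for every positive $G$ of level below $r$.
\end{lemma}

\begin{pf}
Fix $h$ with $|p_h|=1$, and write $R,S,p$ for $R_h,S_h,p_h$. Call a monomial
\emph{reduced} if it does not contain $R$. We show by induction on
$j=0,\dots,r-1$ that $u(GR^i)=O(e)$ for all reduced $G$ of level $j$ and all
$i\le r-j$.

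Put $q=r-j$, $k=\lceil q/2\rceil$ and $\phi_G(t)=u(G(R+tp)^q)$. Call a
polynomial in $t$ \emph{flat} at a point if its derivatives of order below $k$
are $O(e)$ there. By Hermite interpolation, a polynomial of degree below $2k$
that is flat at $0$ and $1$ has coefficients $O(e)$.

The induction hypothesis gives $u(G(R+p)^i)=v(GR^i)+O(e)$ for $i\le q$.
Moreover $GR^i$ is heavy for $i>q/2$. So $\phi_G$ is flat at $0$ and $1$. This
completes the step when $q$ is odd.

When $q=2k$, it shows that, coefficientwise,
\begin{equation}\label{eq.pade}
 \phi_G(t)=u(G)\,t^k(t-1)^k+O(e).
\end{equation}
It remains to bound $u(G)$, and by (1) we may take $G$ positive. Let $H=GS$.
The coefficient of $t^{q-1}$ in \eqref{eq.pade} gives
\begin{equation}\label{eq.GH}
 u(G)\le2|u(GR)|+O(e)\le2u(H)+O(e).
\end{equation}

Write $TH=H+H_1+H_2$, where $H_1$ collects the reduced monomials of level $j$.
Every monomial in $H_2$ has level at most $j$ and a reduced part of level below
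$j$. Hence $u(H_2R^i)=O(e)$ for $i<q$. Let $\psi(t)=u(H(R+tp)^{q-1})$. Since
$HR^i$ is heavy for $i\ge k$, the polynomial $\psi$ is flat at $0$, and
$\psi(t)+u(H_1(R+tp)^{q-1})$ is flat at $1$. Differentiating \eqref{eq.pade},
applied to $H_1$, yields
\[
 u(H_1(R+tp)^{q-1})=\tfrac p2\,u(H_1)\bigl[t^{k-1}(t-1)^k+t^k(t-1)^{k-1}\bigr]+O(e).
\]
Therefore $\psi(t)+\frac p2u(H_1)t^k(t-1)^{k-1}$ is flat at both points. Its
coefficient of $t^{2k-1}$, which is $p\{u(H)+u(H_1)/2\}$, must be $O(e)$. Since
$v(H)=u(H)+u(H_1)+O(e)$, this says that $u(H)+v(H)=O(e)$. Now (3) gives
$u(H)\le Ce$, and \eqref{eq.GH} completes the step.
\end{pf}

For the next lemma, each vertex $i$ of a finite graph has a \emph{list}
$\{1,\dots,q(i)\}$. A \emph{labeling} picks one label from each list. It is
\emph{proper} if adjacent vertices receive different labels. The graph is
\emph{feasible} if, for each $i$, the connected component of $i$ has at most
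$q(i)$ vertices. Induced subgraphs of feasible graphs are feasible.

\begin{lemma}\label{lem.label}
To each feasible graph $G$ one can assign a signed measure $\nu_G$ of total
mass $1$ on its proper labelings, with the following properties. The assignment
respects isomorphisms that preserve lists. The measure $\nu_G$ is the product
of the measures of the components of $G$. Its marginal on any induced subgraph
$G'$ is $\nu_{G'}$.
\end{lemma}

\begin{pf}
We use induction on the number of vertices. We also require $\nu_G$ to be
invariant under permutations of the labels $1,\dots,q$, where $q=\min_iq(i)$.
The empty graph is trivial. For disconnected $G$ we take the product measure.
So let $G$ be connected, which implies that it has at most $q$ vertices.

An orbit $o$ of labelings, proper or not, is described by two pieces of data.
These are the labels that exceed $q$, together with their vertices, and the
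partition of the other vertices into classes of equal labels. Every partition
occurs. Call a vertex \emph{free} in $o$ if it forms a class by itself. Let
$\chi_o$ be the indicator of the labelings that have the labels above $q$
prescribed by $o$, and that are constant with value at most $q$ on each class
of size at least two.

The function $\chi_o$ is invariant and does not depend on the free vertices. It
equals $1$ on $o$, and every other orbit in its support has fewer classes. By
triangularity, the $\chi_o$ form a basis of the invariant functions. If $o$ is
improper, so is every orbit in the support of $\chi_o$. Hence the $\chi_o$ with
improper $o$ span the invariant functions supported on improper labelings.
Likewise, the $\chi_o$ in which $i$ is free span the invariant functions that
do not depend on the vertex $i$.

Define the invariant signed measure $\nu_G$ on this basis. If $o$ has no free
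vertex, put $\nu_G(\chi_o)=0$. Otherwise put
$\nu_G(\chi_o)=\nu_{G_o}(\chi_o)$, where $G_o$ is $G$ with the free vertices
deleted. Then $\nu_G$ vanishes on improper labelings. If $i$ is free in $o$,
the induction hypothesis gives $\nu_G(\chi_o)=\nu_{G-i}(\chi_o)$. Both measures
are invariant, so the marginal of $\nu_G$ on $G-i$ is $\nu_{G-i}$. The other
marginals and the total mass follow. The construction involves no choices, so
it respects isomorphisms.
\end{pf}

\begin{lemma}\label{lem.real}
In the notation of the proof of Theorem~\ref{th.rate}\textup{(b)}, let $w$ be
multiplicative over components, with $w(\emptyset)=1$ and $w_0/2\le w\le2w_0$
on connected patterns. If $\lambda$ is small in terms of $D$ and $L$, there is
a random admissible pattern $\Pi$ with $\PR(\Pi\text{ extends }\pi)=w(\pi)$ for
all $\pi$. Its restrictions to sets of nodes more than $L$ apart are
independent, and $\ME X(\Pi)^\alpha=m_w(\alpha)$.
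\end{lemma}

\begin{pf}
If $\kappa$ is connected and $\kappa_0$ is its restriction to fewer nodes, then
\begin{equation}\label{eq.ratio}
 w(\kappa)\le2^{D+1}\lambda\,w(\kappa_0).
\end{equation}
Indeed, either $w(\kappa)=0$, or $w_0(\kappa)\le\lambda w_0(\kappa_0)$ and
$\kappa_0$ has at most $D$ components.

For a set of nodes $U$ disjoint from $\dom\pi$, put
\[
 Z(\pi,U)=\sum_{\dom\pi'\subset U}(-1)^{|\dom\pi'|}\,w(\pi\cup\pi').
\]
Then $Z(\pi,\emptyset)=w(\pi)\ge0$. We show by induction on $|U|$, for all
$\pi$ at once, that
\[
 Z(\pi,U)\ge\tfrac12Z(\pi,U\setminus\{x\})\ge0\qquad\text{for }x\in U .
\]
Group the terms of $Z(\pi,U)-Z(\pi,U\setminus\{x\})$ by the component $\kappa$
of $\pi\cup\pi'$ that contains $x$. Only boundedly many $\kappa$ have
$w(\kappa)\ne0$. Let $\kappa_0=\kappa\cap\pi$, and let $U_\kappa$ be the set of
nodes of $U$ farther than $L$ from $\kappa$. The group of $\kappa$ sums to
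$\pm w(\kappa)Z(\pi\setminus\kappa_0,U_\kappa)$. By \eqref{eq.ratio},
multiplicativity and the induction hypothesis, its absolute value is at most
\[
 2^{D+1}\lambda\,Z(\pi,U_\kappa)\le
 2^{D+1}\lambda\,2^{D(2L+1)}Z(\pi,U\setminus\{x\}).
\]
This completes the induction for small $\lambda$.

Now give $\pi$ the probability $Z(\pi,U)$, where $U$ is the set of all nodes
outside $\dom\pi$. By inclusion--exclusion, the probabilities of the patterns
that extend $\pi$ add up to $w(\pi)$. In particular the total mass is $1$,
inadmissible patterns have probability $0$, and the moments are as stated. The
indicators of the events $\{\Pi\text{ extends }\pi\}$ with $\dom\pi\subset U$
span all functions of the restriction of $\Pi$ to $U$. Multiplicativity of $w$
therefore gives the independence.
\end{pf}

\end{document}
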